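\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-free solution of minimax single-facility constrained location problems with rectilinear and trace distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the placement of a facility in a convex set so as to minimize the maximum weighted distance to given points. The known closed-form solutions, for Chebyshev distance under special constraints and for rectilinear distance in the plane, express the optimum through pairs of points. We determine what remains of this property in arbitrary dimension and under arbitrary convex constraints. For rectilinear distance, some $k$ of the points always yield the fraction $1-1/\sqrt{k}$ of the optimum, and we find the best possible fraction for every $k$. The main result gives the fraction $1-O(1/\sqrt{k})$, which is of optimal order, for the trace (nuclear) distance between matrices of any size. Equivalently, balls of arbitrary radii in $L_{1}$ and in the trace class obey a Helly theorem without dimension, although such a theorem is false there for general convex sets. It follows that, among the $\ell_{p}$ and Schatten norms, a dimension-free solution of the constrained problem exists exactly when $p<\infty$. Without constraints, it exists for all absolute norms of finite cotype.
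\\

\textbf{Key-Words:} single-facility location problem, rectilinear distance, trace norm, Helly theorem without dimension, coreset
\\

\textbf{MSC (2020):} 90B85, 52A35, 46B20, 15A60, 90C47
\end{abstract}

\section{Introduction}

Minimax location problems, which go back to Sylvester's question about the smallest circle around a set of points, are among the basic models of location analysis. For some metrics they have explicit solutions, obtained by geometric arguments \cite{EH} or by tropical algebra \cite{Krivulin}. In these solutions, the optimal value is a maximum of terms that involve at most two of the given points each.

The rectilinear, Chebyshev and trace distances are those induced by the norms
\begin{equation*}
\|\bm{x}\|_{1}=\sum_{\nu}|x_{\nu}|,
\qquad
\|\bm{x}\|_{\infty}=\max_{\nu}|x_{\nu}|,
\qquad
\|\bm{X}\|_{1}=\tr(\bm{X}^{\ast}\bm{X})^{1/2},
\end{equation*}
where $\bm{x}\in\mathbb{R}^{n}$ and $\bm{X}$ is a real or complex matrix. The trace distance is the matrix form of the rectilinear distance, to which it reduces on diagonal matrices. It is also the standard distance between quantum states.

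Let $\bm{p}_{1},\ldots,\bm{p}_{m}$ be points of a finite-dimensional normed space, with weights $w_{j}>0$ and real addends $h_{j}$, and let $S$ be a nonempty closed convex set. We examine the problem
\begin{equation}
\begin{aligned}
&\text{min}&&\max_{1\leq j\leq m}(w_{j}\|\bm{x}-\bm{p}_{j}\|+h_{j});\\
&\text{s.~t.}&&\bm{x}\in S.
\end{aligned}
\label{P}
\end{equation}
Upper bounds on the distances, if there are any, are included in $S$. We write $\theta$ for the minimum in \eqref{P}, and put $h=\min_{j}h_{j}$. For a nonempty set $J$ of indices, $\theta(J)$ is the minimum in the subproblem that has the same $S$ but only the terms with $j\in J$. Finally, we define
\begin{equation*}
\theta_{k}=\max_{|J|\leq k}\theta(J)\leq\theta.
\end{equation*}

Krivulin's formulas \cite{Krivulin} show that $\theta=\theta_{2}$ for Chebyshev distance when $S$ is given by a box and by inequalities $b_{il}+c_{l}x_{l}\leq c_{i}x_{i}$. They show the same for rectilinear location in a strip in the plane. Rectilinear location in higher dimensions and new types of constraints are left there as open directions. The equality itself does not extend. The points $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$, with unit weights, no addends and no constraints, have $\theta_{2}=2$ and $\theta=3$ in the rectilinear metric. We therefore ask whether $\theta_{k}$ tends to $\theta$ at a rate independent of the dimension, the points, the weights and the feasible set.

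Without weights and constraints, the answer is positive for Euclidean distance \cite{BC} and negative for general norms \cite{BK}. For rectilinear distance, Carmel, Guo, Jiang and Krauthgamer \cite{CGJK} obtain a subset of dimension-independent size that approximates the value of the unweighted unconstrained problem. They also show that the center of a small subset cannot in general serve as a center of the whole set. Related sampling results for the minisum problem are given in \cite{CK,CKP,JKLZ}.

The question is also connected with the Helly theorem without dimension of Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{ABMT}. It says that if every $k$ convex sets of a family meet in the Euclidean unit ball, then some point is within $1/\sqrt{k}$ of all the sets. Ivanov \cite{Ivanov} proves that a theorem of this kind holds in a Banach space if and only if the space has nontrivial type. It therefore fails for the rectilinear and trace norms, and Ivanov and Kadets \cite{IK} show that a logarithmic dependence on the dimension is unavoidable in $\ell_{1}^{n}$.

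In this paper, we show that this obstruction disappears for balls, even when they have arbitrary radii and must meet inside an arbitrary convex set. For every instance of \eqref{P}, we prove
\begin{equation}
(1-\gamma)(\theta-h)\leq\theta_{k}-h,
\label{I-main}
\end{equation}
with $\gamma=1/\sqrt{k}$ for rectilinear distance and $\gamma=170/\sqrt{k}$ for trace distance. The order $1/\sqrt{k}$ is optimal in both cases. Moreover, a location with the same accuracy is found in the convex hull of the optimal locations of the $k$-point subproblems, however these are chosen.

The rectilinear case is short. It uses the classical decomposition of the distance into cuts, which also underlies the Hilbert space embedding applied in \cite{JKLZ}. What is new there is the exact constant, with weights and constraints. The trace case is the principal result. We know of no earlier dimension-free bound for it, even without weights and constraints, and the rectilinear argument provably does not carry over. We sample dual solutions as in Maurey's empirical method \cite{Pisier}, and then correct them exactly by a contraction built from Bernstein polynomials. Correcting dual variables is familiar from noncommutative Khintchine inequalities \cite{HM}, and our error estimate is a finite-dimensional instance of the double operator integral technique \cite{BS}.

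\section{Elements of Random Sampling}

In this section, we reduce \eqref{I-main} to an inequality for random points, and give a dual criterion for that inequality. All probability spaces are finite, and $\E$ denotes expectation.

We call $\gamma\in[0,1]$ a \emph{sampling bound of order $k$} for a normed space if
\begin{equation}
(1-\gamma)\,\E\|\bm{z}_{1}-\E\bm{x}\|
\leq
\frac{1}{k}\sum_{i=1}^{k}\E\|\bm{z}_{i}-\bm{x}\|
\label{I-sampling}
\end{equation}
for all independent identically distributed points $\bm{z}_{1},\ldots,\bm{z}_{k}$ and every random point $\bm{x}$. The point $\bm{x}$ may depend on the $\bm{z}_{i}$ in any way.

Suppose that $\gamma$ is such a bound. Let $r_{j}\geq0$ be radii, and suppose that for every nonempty $J$ with $|J|\leq k$ we have a point $\bm{x}_{J}$ with $\|\bm{x}_{J}-\bm{p}_{j}\|\leq r_{j}$ for all $j\in J$. Denote the convex hull of these points by $K$.

Given a probability vector $\bm{\lambda}=(\lambda_{j})$, draw indices $j_{1},\ldots,j_{k}$ independently according to $\bm{\lambda}$. Put $\bm{z}_{i}=\bm{p}_{j_{i}}$ and $\bm{x}=\bm{x}_{\{j_{1},\ldots,j_{k}\}}$. The right side of \eqref{I-sampling} is then at most $\sum_{j}\lambda_{j}r_{j}$. Hence the point $\bm{y}=\E\bm{x}\in K$ satisfies
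\begin{equation}
\sum_{j=1}^{m}\lambda_{j}\bigl((1-\gamma)\|\bm{y}-\bm{p}_{j}\|-r_{j}\bigr)\leq0.
\label{I-lambda}
\end{equation}
The left side is convex in $\bm{y}$ and linear in $\bm{\lambda}$. By the minimax theorem \cite{Sion}, a single $\bm{y}\in K$ satisfies \eqref{I-lambda} for all $\bm{\lambda}$. This means that $(1-\gamma)\|\bm{y}-\bm{p}_{j}\|\leq r_{j}$ for all $j$.

To apply this to \eqref{P}, take $r_{j}=(\theta_{k}-h_{j})/w_{j}\geq0$, and let $\bm{x}_{J}\in S$ be any optimal location of subproblem $J$. Then $\bm{y}\in S$, and for every $j$ we have
\begin{equation*}
(1-\gamma)(w_{j}\|\bm{y}-\bm{p}_{j}\|+h_{j}-h)
\leq
\theta_{k}-h_{j}+(1-\gamma)(h_{j}-h)
\leq
\theta_{k}-h.
\end{equation*}
This proves the following statement.

\begin{lemma}\label{L-reduction}
Let $\gamma<1$ be a sampling bound of order $k$. Then:
\begin{enumerate}
\item
If every at most $k$ balls of a finite family of closed balls have a common point in a convex set $S$, then all the balls, with radii divided by $1-\gamma$, have a common point in $S$.
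\item
Inequality \eqref{I-main} holds for every instance of \eqref{P}. For any choice of optimal locations of the subproblems with $|J|\leq k$, their convex hull contains a point with objective value at most $h+(\theta_{k}-h)/(1-\gamma)$.
\end{enumerate}
\end{lemma}

We now turn to the dual criterion, and write $\|\cdot\|_{\ast}$ for the dual norm. Inequality \eqref{I-sampling} is invariant under translation, so we may assume that $\E\bm{x}=\bm{0}$. Suppose that $a,b\geq0$, and that random functionals $\bm{f}_{1},\ldots,\bm{f}_{k}$ satisfy
\begin{equation}
\|\bm{f}_{i}\|_{\ast}\leq1+a,
\qquad
\sum_{i=1}^{k}\bm{f}_{i}\ \text{is not random},
\qquad
\E\langle\bm{f}_{i},\bm{z}_{i}\rangle\geq(1-b)\E\|\bm{z}_{i}\|.
\label{C-dual}
\end{equation}
The second condition gives $\sum_{i}\E\langle\bm{f}_{i},\bm{x}\rangle=0$, and therefore
\begin{equation*}
(1+a)\sum_{i}\E\|\bm{z}_{i}-\bm{x}\|
\geq
\sum_{i}\E\langle\bm{f}_{i},\bm{z}_{i}-\bm{x}\rangle
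\geq
(1-b)k\,\E\|\bm{z}_{1}\|.
\end{equation*}
Since $(1-b)/(1+a)\geq1-a-b$, we obtain the next result.

\begin{lemma}\label{L-dual}
If functionals with properties \eqref{C-dual} exist for all independent identically distributed $\bm{z}_{1},\ldots,\bm{z}_{k}$, then $\min\{1,a+b\}$ is a sampling bound of order $k$.
\end{lemma}

\section{Location with Rectilinear Distance}

For $t\in[-1,1]$, let $\bar{s}$ be the average of $k$ independent random signs, each with mean $t$. We define $\gamma_{k}$ as the least $\gamma\in[0,1]$ such that
\begin{equation}
\E|\bar{s}-(1-\gamma)t|\leq\gamma
\quad\text{for all }t\in[-1,1].
\label{E-gamma}
\end{equation}
The second moment of $\bar{s}-(1-\gamma)t$ is $(1-t^{2})/k+\gamma^{2}t^{2}$, which equals $\gamma^{2}$ when $\gamma=1/\sqrt{k}$. Hence the admissible $\gamma$ form a nonempty closed set, and $\gamma_{k}\leq1/\sqrt{k}$.

At $t=0$, we have $\E\bar{s}^{2}=1/k$ and $\E\bar{s}^{4}\leq3/k^{2}$. H\"older's inequality then gives $\gamma_{k}\geq\E|\bar{s}|\geq1/\sqrt{3k}$.

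\subsection{Derivation of the Bound}

Let $\bm{z}_{1},\ldots,\bm{z}_{k}$ and $\bm{x}$ be as in \eqref{I-sampling}. Let $\bm{z}_{0}$ be a copy of $\bm{z}_{1}$ that is independent of all of them. Fix a coordinate $\nu$ and a threshold $\tau\in\mathbb{R}$. Put $s_{i}=1$ if the $\nu$th coordinate of $\bm{z}_{i}$ exceeds $\tau$, and $s_{i}=-1$ otherwise. Define a sign $\xi$ from $\bm{x}$ in the same way.

With $t=\E s_{1}$, $\bar{s}=(s_{1}+\cdots+s_{k})/k$ and $\gamma=\gamma_{k}$, condition \eqref{E-gamma} yields
\begin{equation*}
\E(1-\xi\bar{s})-(1-\gamma)\E(1-\xi s_{0})
=
\gamma-\E\,\xi\bigl(\bar{s}-(1-\gamma)t\bigr)
\geq0.
\end{equation*}
Integrating $(1-\xi s_{i})/2$ over $\tau$ and summing over $\nu$ gives $\|\bm{z}_{i}-\bm{x}\|_{1}$. Consequently,
\begin{equation}
(1-\gamma_{k})\E\|\bm{z}_{0}-\bm{x}\|_{1}
\leq
\frac{1}{k}\sum_{i=1}^{k}\E\|\bm{z}_{i}-\bm{x}\|_{1}.
\label{I-strong}
\end{equation}
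By Jensen's inequality, $\bm{x}$ can be replaced by $\E\bm{x}$ on the left. Thus $\gamma_{k}$ is a sampling bound of order $k$.

\subsection{Optimality of the Bound}

Let $0\leq\gamma<\gamma_{k}$, and choose $t$ for which \eqref{E-gamma} fails. Take $m>k$, unit weights and zero addends. We index the coordinates by the sign vectors $\omega\in\{-1,1\}^{m}$, and let $\pi(\omega)$ be the probability of $\omega$ for independent signs with mean $t$.

For $|J|=k$, let $\bar{s}_{J}$ be the average of $\omega_{j}$ over $j\in J$. Let $\xi_{J}$ be the sign of $\bar{s}_{J}-(1-\gamma)t$, with $\xi_{J}=1$ in case of a tie. We define
\begin{equation*}
\bm{p}_{j}=(\pi(\omega)\omega_{j})_{\omega},
\qquad
\bm{x}_{J}=(\pi(\omega)\xi_{J}(\omega))_{\omega},
\qquad
S=\operatorname{conv}\{\bm{x}_{J}:|J|=k\}.
\end{equation*}

The distance from $\bm{x}_{J}$ to $\bm{p}_{j}$ equals $A=1-\E\xi_{J}\bar{s}_{J}$ if $j\in J$, and $B=1-t\E\xi_{J}$ otherwise. In particular, $\theta_{k}\leq A$. By the choice of $t$,
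\begin{equation*}
(1-\gamma)B-A=\E|\bar{s}_{J}-(1-\gamma)t|-\gamma>0.
\end{equation*}
Every $\bm{x}\in S$ has $|x_{\omega}|\leq\pi(\omega)$, so the distance $\|\bm{x}-\bm{p}_{j}\|_{1}=1-\sum_{\omega}x_{\omega}\omega_{j}$ is affine on $S$. Its average over $j$ therefore equals $B-k(B-A)/m$ throughout $S$, and this is a lower bound for $\theta$. For large $m$, we obtain $\theta_{k}<(1-\gamma)\theta$.

Now take $t=0$ in this construction and drop the constraint. The average distance from any point to the $\bm{p}_{j}$ is at least $1-\E|\omega_{1}+\cdots+\omega_{m}|/m\geq1-1/\sqrt{m}$. On the other hand, $\theta_{k}\leq A\leq1-1/\sqrt{3k}$.

Together with Lemma~\ref{L-reduction}, these calculations give the following result.

\begin{theorem}\label{T-rect}
For rectilinear distance, every instance of \eqref{P} in any dimension satisfies \eqref{I-main} with $\gamma=\gamma_{k}$, where
\begin{equation*}
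1/\sqrt{3k}\leq\gamma_{k}\leq1/\sqrt{k}.
\end{equation*}
No smaller $\gamma$ has this property. No $\gamma<1/\sqrt{3k}$ has it even for unconstrained problems with unit weights and zero addends.
\end{theorem}

\section{Location with Trace Distance}

The map $\bm{X}\mapsto\frac{1}{2}\left(\begin{smallmatrix}\bm{0}&\bm{X}\\\bm{X}^{\ast}&\bm{0}\end{smallmatrix}\right)$ is a real-linear isometry for the trace norm, so it suffices to treat Hermitian matrices. We compare them in the positive semidefinite order. Under the pairing $\tr(\bm{F}\bm{Z})$, the dual norm is the operator norm. Splitting $\bm{Z}$ into its positive and negative parts shows that
\begin{equation}
-\bm{W}\leq\bm{T}\leq\bm{W}
\quad\text{implies}\quad
|\tr(\bm{T}\bm{Z})|\leq\tr(\bm{W}|\bm{Z}|),
\label{I-trace}
\end{equation}
where $|\bm{Z}|=(\bm{Z}^{2})^{1/2}$.

We first note that no inequality of the form \eqref{I-strong}, with a factor tending to one, holds for the trace norm. On $m>k$ qubits, let $\bm{P}_{j}$ be the Pauli matrix $\sigma_{z}$ on qubit $j$, and let $\bm{X}_{J}$ be the product of the matrices $\sigma_{x}$ on the qubits outside $J$. Then $2^{-m}\|\bm{P}_{j}-\bm{X}_{J}\|_{1}$ equals $1$ for $j\in J$, where the two matrices commute, and $\sqrt{2}$ for $j\notin J$, where they anticommute. For large $m$, a location fitted to a uniform sample is thus worse by a factor close to $\sqrt{2}$ at a fresh point. The averaging of $\bm{x}$ in \eqref{I-sampling} is essential, and we proceed through Lemma~\ref{L-dual}.

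\subsection{Correction of the Functionals}

Let $k>170^{2}$, and put $\ell=\lceil\sqrt{k}/13\rceil$ and $\rho=1-2/\ell$. Then $\ell\geq14$ and $k\geq2\ell$. Given independent identically distributed Hermitian matrices $\bm{Z}_{1},\ldots,\bm{Z}_{k}$, let $\bm{U}_{i}$ be the sign of $\bm{Z}_{i}$, so that $\bm{U}_{i}\bm{Z}_{i}=\bm{Z}_{i}\bm{U}_{i}=|\bm{Z}_{i}|$. We introduce the matrices
\begin{equation*}
\bm{M}_{i}=\frac{\bm{I}+\rho\bm{U}_{i}}{2},
\qquad
\bm{P}=\frac{1}{k}\sum_{i=1}^{k}\bm{M}_{i},
\qquad
\bm{Q}=\E\bm{P}.
\end{equation*}
All of them have spectrum in $[1/\ell,1-1/\ell]$.

The functionals $\rho\bm{U}_{i}$ satisfy the first and third conditions in \eqref{C-dual}, but their average $2\bm{P}-\bm{I}$ is random. In high dimension it can be far from $2\bm{Q}-\bm{I}$ in the operator norm, so we cannot simply subtract the difference. Instead, we use the square roots of the Bernstein polynomials to define
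\begin{equation*}
\varphi_{\nu}(t)=\left(\binom{\ell}{\nu}t^{\nu}(1-t)^{\ell-\nu}\right)^{1/2},
\qquad
\bm{L}=\sum_{\nu=0}^{\ell}\varphi_{\nu}(\bm{P})\varphi_{\nu}(\bm{Q}).
\end{equation*}

If Hermitian matrices $\bm{A}_{\nu}$ satisfy $\sum_{\nu}\bm{A}_{\nu}^{2}\leq\bm{I}$, then the block row they form is a contraction. In the Euclidean norm, this says that
\begin{equation}
\Bigl\|\sum_{\nu}\bm{A}_{\nu}\bm{v}_{\nu}\Bigr\|_{2}^{2}\leq\sum_{\nu}\|\bm{v}_{\nu}\|_{2}^{2}
\label{I-row}
\end{equation}
for all vectors $\bm{v}_{\nu}$. Since $\sum_{\nu}\varphi_{\nu}^{2}=1$, it follows that $\bm{L}^{\ast}\bm{L}\leq\bm{I}$.

Let $\psi_{\nu}$ be defined like $\varphi_{\nu}$, with $\ell+1$ in place of $\ell$. Then
\begin{equation*}
t^{1/2}\varphi_{\nu}(t)=\left(\frac{\nu+1}{\ell+1}\right)^{1/2}\psi_{\nu+1}(t).
\end{equation*}
We apply \eqref{I-row} to $\bm{P}^{1/2}\bm{L}\bm{v}$ with $\bm{A}_{\nu}=\psi_{\nu+1}(\bm{P})$. Using the mean of the binomial distribution, we find
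\begin{equation*}
\bm{L}^{\ast}\bm{P}\bm{L}
\leq
\sum_{\nu=0}^{\ell}\frac{\nu+1}{\ell+1}\varphi_{\nu}(\bm{Q})^{2}
=
\frac{\ell\bm{Q}+\bm{I}}{\ell+1}
\leq
\bm{Q}+\bm{I}/\ell.
\end{equation*}
The matrix $\bm{L}$ does not change when $\bm{P}$ and $\bm{Q}$ are replaced by $\bm{I}-\bm{P}$ and $\bm{I}-\bm{Q}$. Therefore both matrices
\begin{equation*}
\bm{T}_{+}=\bm{Q}+\bm{I}/\ell-\bm{L}^{\ast}\bm{P}\bm{L},
\qquad
\bm{T}_{-}=\bm{I}-\bm{Q}+\bm{I}/\ell-\bm{L}^{\ast}(\bm{I}-\bm{P})\bm{L}
\end{equation*}
are positive semidefinite. Their difference and sum are
\begin{equation*}
\bm{T}=2\bm{Q}-\bm{I}-\bm{L}^{\ast}(2\bm{P}-\bm{I})\bm{L},
\qquad
\bm{W}=(1+2/\ell)\bm{I}-\bm{L}^{\ast}\bm{L},
\end{equation*}
and hence $-\bm{W}\leq\bm{T}\leq\bm{W}$.

We now define the corrected functionals
\begin{equation*}
\bm{F}_{i}=\rho\bm{L}^{\ast}\bm{U}_{i}\bm{L}+\bm{T},
\qquad
i=1,\ldots,k.
\end{equation*}
Their average is exactly $2\bm{Q}-\bm{I}$, which is not random. Moreover, $\pm\bm{F}_{i}\leq\bm{L}^{\ast}\bm{L}+\bm{W}=(1+2/\ell)\bm{I}$.

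To examine the third condition in \eqref{C-dual}, put $\bm{R}=\bm{I}-\bm{L}$ and
\begin{equation}
\bm{D}=\bm{R}+\bm{R}^{\ast}=\sum_{\nu=0}^{\ell}\bigl(\varphi_{\nu}(\bm{P})-\varphi_{\nu}(\bm{Q})\bigr)^{2}.
\label{E-D}
\end{equation}
Then $\bm{W}=(2/\ell)\bm{I}+\bm{D}-\bm{R}^{\ast}\bm{R}$. We omit the index $i$, expand $\bm{L}=\bm{I}-\bm{R}$, and use \eqref{I-trace} twice to get
\begin{align*}
\tr(\bm{L}^{\ast}\bm{U}\bm{L}\bm{Z})
&=\tr|\bm{Z}|-\tr(\bm{D}|\bm{Z}|)+\tr(\bm{R}^{\ast}\bm{U}\bm{R}\bm{Z})\\
&\geq\tr|\bm{Z}|-\tr(\bm{D}|\bm{Z}|)-\tr(\bm{R}^{\ast}\bm{R}|\bm{Z}|),\\
\tr(\bm{T}\bm{Z})
&\geq-(2/\ell)\tr|\bm{Z}|-\tr(\bm{D}|\bm{Z}|)+\tr(\bm{R}^{\ast}\bm{R}|\bm{Z}|).
\end{align*}
Multiplying the first inequality by $\rho\leq1$ and adding the second gives the last claim of the following lemma.

\begin{lemma}\label{L-correction}
The matrices $\bm{F}_{i}$ have operator norm at most $1+2/\ell$, their sum is not random, and
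\begin{equation*}
\tr(\bm{F}_{i}\bm{Z}_{i})\geq(1-4/\ell)\|\bm{Z}_{i}\|_{1}-2\tr(\bm{D}|\bm{Z}_{i}|).
\end{equation*}
\end{lemma}

\subsection{Estimation of the Loss}

The matrix $\bm{D}$ need not be small in norm. We show that its conditional expectation given $\bm{Z}_{i}$, which we denote by $\E_{i}\bm{D}$, is small.

We start with the variance of $\bm{P}$. Since $\bm{M}_{1}^{2}\leq\bm{M}_{1}$, we have $\E(\bm{M}_{1}-\bm{Q})^{2}\leq\bm{Q}-\bm{Q}^{2}$. Also $\bm{Q}-\bm{Q}^{2}\geq\bm{I}/(2\ell)\geq\bm{I}/k$. By independence,
\begin{equation*}
\E_{i}(\bm{P}-\bm{Q})^{2}
=
\frac{(\bm{M}_{i}-\bm{Q})^{2}+(k-1)\E(\bm{M}_{1}-\bm{Q})^{2}}{k^{2}}
\leq
\frac{2}{k}(\bm{Q}-\bm{Q}^{2}).
\end{equation*}
In terms of the matrix $\bm{Y}=(\bm{P}-\bm{Q})(\bm{Q}-\bm{Q}^{2})^{-1/2}$, this becomes
\begin{equation}
\E_{i}\bm{Y}^{\ast}\bm{Y}\leq(2/k)\bm{I}.
\label{I-Y}
\end{equation}

Next, we write the spectral decompositions in the form
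\begin{equation*}
\bm{P}=\sum_{\alpha}\sin^{2}\!\alpha\;\bm{\Pi}_{\alpha},
\qquad
\bm{Q}=\sum_{\beta}\sin^{2}\!\beta\;\bm{\Xi}_{\beta},
\end{equation*}
where $\bm{\Pi}_{\alpha}$ and $\bm{\Xi}_{\beta}$ are the spectral projections. The angles lie in $(0,\pi/2)$, and their sines and cosines are at least $\ell^{-1/2}$. We have
\begin{equation}
\bm{\Pi}_{\alpha}\bm{Y}\bm{\Xi}_{\beta}
=
\frac{\sin(\alpha-\beta)\sin(\alpha+\beta)}{\sin\beta\cos\beta}\,\bm{\Pi}_{\alpha}\bm{\Xi}_{\beta}.
\label{E-Y}
\end{equation}

Consider the smooth curve $\bm{u}(\beta)=(\varphi_{\nu}(\sin^{2}\beta))_{\nu}$ in $\mathbb{R}^{\ell+1}$, for $0\leq\beta\leq\pi/2$. It satisfies $\langle\bm{u}(\alpha),\bm{u}(\beta)\rangle=\cos^{\ell}(\alpha-\beta)$. Differentiating this identity gives
\begin{equation*}
\|\bm{u}\|_{2}=1,
\qquad
\|\bm{u}'\|_{2}^{2}=\ell,
\qquad
\|\bm{u}''\|_{2}^{2}=3\ell^{2}-2\ell\leq4\ell^{2}.
\end{equation*}
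For each angle $\alpha$ of $\bm{P}$, we define functions of $\beta\in[0,\pi/2]$ by
\begin{gather*}
\bm{d}(\beta)=\frac{\bm{u}(\alpha)-\bm{u}(\beta)}{\alpha-\beta},
\qquad
r_{1}(\beta)=\frac{\alpha-\beta}{\sin(\alpha-\beta)},
\qquad
r_{2}(\beta)=\frac{\sin\beta\cos\beta}{\sin(\alpha+\beta)},\\
\bm{g}_{\alpha}(\beta)=r_{1}(\beta)r_{2}(\beta)\bm{d}(\beta),
\end{gather*}
with the values at $\beta=\alpha$ given by continuity. These functions are smooth, and $\bm{g}_{\alpha}(\pi/2)=\bm{0}$. By \eqref{E-D} and \eqref{E-Y}, every vector $\bm{v}$ satisfies
\begin{equation}
\begin{aligned}
\bm{v}^{\ast}\bm{D}\bm{v}
&=
\Bigl\|\sum_{\alpha,\beta}(\bm{u}(\alpha)-\bm{u}(\beta))\otimes\bm{\Pi}_{\alpha}\bm{\Xi}_{\beta}\bm{v}\Bigr\|_{2}^{2}\\
&=
\Bigl\|\sum_{\alpha,\beta}\bm{g}_{\alpha}(\beta)\otimes\bm{\Pi}_{\alpha}\bm{Y}\bm{\Xi}_{\beta}\bm{v}\Bigr\|_{2}^{2},
\end{aligned}
\label{E-vDv}
\end{equation}
where $\otimes$ is the Kronecker product.

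We estimate the factors of $\bm{g}_{\alpha}$ with the help of the function
\begin{equation*}
\mu(\beta)=\min\{\sqrt{\ell},\,2/|\alpha-\beta|\},
\qquad
\int_{\mathbb{R}}\mu(\beta)^{2}\,d\beta=8\sqrt{\ell}.
\end{equation*}
The bounds on $\bm{u}$ and $\bm{u}'$ give $\|\bm{d}\|_{2}\leq\mu$. The two expressions
\begin{equation*}
\bm{d}'(\beta)
=\int_{0}^{1}(1-t)\bm{u}''(\beta+t(\alpha-\beta))\,dt
=\frac{\bm{d}(\beta)-\bm{u}'(\beta)}{\alpha-\beta}
\end{equation*}
give $\|\bm{d}'\|_{2}\leq\min\{\ell,\,2\sqrt{\ell}/|\alpha-\beta|\}=\sqrt{\ell}\mu$.

Since $|\alpha-\beta|\leq\pi/2$, we have $1\leq r_{1}\leq\pi/2$ and $|r_{1}'|\leq1$. The formula $\sin(\alpha+\beta)=\sin\alpha\cos\beta+\cos\alpha\sin\beta$ shows that $0\leq r_{2}\leq1$ and that $\sin(\alpha+\beta)\geq\ell^{-1/2}$. Hence
\begin{equation*}
|r_{2}'|=\frac{|\cos2\beta-r_{2}\cos(\alpha+\beta)|}{\sin(\alpha+\beta)}\leq2\sqrt{\ell}.
\end{equation*}
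Thus $|r_{1}r_{2}|\leq2$ and $|(r_{1}r_{2})'|\leq1+\pi\sqrt{\ell}\leq4\sqrt{\ell}$. For the function $\bm{a}_{\alpha}=\sqrt{\ell}\bm{g}_{\alpha}-\bm{g}_{\alpha}'$, these estimates yield $\|\bm{a}_{\alpha}\|_{2}\leq(2+4+2)\sqrt{\ell}\mu$, and so
\begin{equation}
\int_{0}^{\pi/2}\|\bm{a}_{\alpha}(s)\|_{2}^{2}\,ds\leq512\,\ell^{3/2}.
\label{I-a}
\end{equation}

We now separate the variables $\alpha$ and $\beta$. Since $\bm{g}_{\alpha}(\pi/2)=\bm{0}$, we have
\begin{equation*}
\bm{g}_{\alpha}(\beta)=\int_{\beta}^{\pi/2}\bm{a}_{\alpha}(s)e^{-\sqrt{\ell}(s-\beta)}\,ds.
\end{equation*}
The matrices $\bm{B}_{s}=\sum_{\beta\leq s}e^{-\sqrt{\ell}(s-\beta)}\bm{\Xi}_{\beta}$ depend only on $\bm{Q}$, so they are not random. They satisfy
\begin{equation}
\int_{0}^{\pi/2}\|\bm{B}_{s}\bm{v}\|_{2}^{2}\,ds\leq\frac{\|\bm{v}\|_{2}^{2}}{2\sqrt{\ell}}.
\label{I-B}
\end{equation}
We substitute the integral into \eqref{E-vDv}. The orthogonality of the projections $\bm{\Pi}_{\alpha}$, the Cauchy--Schwarz inequality and \eqref{I-a} give
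\begin{equation*}
\bm{v}^{\ast}\bm{D}\bm{v}
=
\sum_{\alpha}\Bigl\|\int_{0}^{\pi/2}\bm{a}_{\alpha}(s)\otimes\bm{\Pi}_{\alpha}\bm{Y}\bm{B}_{s}\bm{v}\,ds\Bigr\|_{2}^{2}
\leq
512\,\ell^{3/2}\int_{0}^{\pi/2}\|\bm{Y}\bm{B}_{s}\bm{v}\|_{2}^{2}\,ds.
\end{equation*}
Only $\bm{Y}$ is random on the right. By \eqref{I-Y} and \eqref{I-B}, we conclude that
\begin{equation*}
\E_{i}\bm{D}\leq(512\,\ell/k)\bm{I}.
\end{equation*}

It now follows from Lemma~\ref{L-correction} that \eqref{C-dual} holds with $a=2/\ell$ and $b=4/\ell+1024\,\ell/k$. By the choice of $\ell$ and $k$,
\begin{equation*}
a+b\leq\frac{78}{\sqrt{k}}+\frac{79}{\sqrt{k}}+\frac{1024}{k}\leq\frac{170}{\sqrt{k}}.
\end{equation*}
For $k\leq170^{2}$, the bound $\gamma=1$ is trivial. The examples of Theorem~\ref{T-rect} can be placed on the diagonal, and passing to the diagonal part of a matrix does not increase the trace norm. Lemmas~\ref{L-reduction} and~\ref{L-dual} therefore lead to the main result.

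\begin{theorem}\label{T-trace}
For the trace norm on matrices of any size, $\min\{1,170/\sqrt{k}\}$ is a sampling bound of order $k$. Every instance of \eqref{P} with trace distance satisfies
\begin{equation*}
\left(1-\frac{170}{\sqrt{k}}\right)(\theta-h)\leq\theta_{k}-h\leq\theta-h.
\end{equation*}
The order $1/\sqrt{k}$ cannot be improved, even for unconstrained problems with unit weights and zero addends.
\end{theorem}

Inequality \eqref{I-sampling} involves finitely many points and is continuous in them. Approximation by simple functions and by operators of finite rank extends it to $L_{1}$ and to the trace class. The first part of Lemma~\ref{L-reduction} then takes the following form.

\begin{corollary}
Let $\varepsilon\in(0,1)$, and consider a convex set $S$ and a finite family of closed balls of arbitrary radii, in $L_{1}$ or in the trace class. Let $k\geq\varepsilon^{-2}$ in the first case and $k\geq170^{2}\varepsilon^{-2}$ in the second. If every at most $k$ of the balls have a common point in $S$, then all the balls, with radii divided by $1-\varepsilon$, have a common point in $S$.
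\end{corollary}

For example, suppose that every $k$ states in a finite family of quantum states lie within distance $r$ of a common separable state. Then the whole family lies within $(1+O(k^{-1/2}))r$ of one separable state, whatever the dimension.

The result also covers the minisum problem over $S$. Take for $\bm{x}$ in \eqref{I-sampling} an optimal location of the sample. Then the expected minimum average distance for $k$ sampled points is at least $1-\gamma$ times the minimum average distance for the whole distribution.

\section{Location with Chebyshev and Other Distances}

We now compare these results with those for other norms. All examples in this section have unit weights and zero addends.

\subsection{Location with $\ell_{p}$ and Schatten Distances}

For Chebyshev distance, one linear constraint is enough to destroy the property. Let $m=n>k$, let $\bm{p}_{j}=2\bm{e}_{j}$ be twice the $j$th unit vector, and let $S$ be the hyperplane $x_{1}+\cdots+x_{n}=2k-n$. For $|J|=k$, the vector with entries $1$ on $J$ and $-1$ elsewhere lies in $S$, and shows that $\theta_{k}\leq1$. Every point of $S$ has an entry at most $2k/n-1$, so $\theta\geq3-2k/n$. On diagonal matrices, the same example applies to the operator norm.

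For $1<p<\infty$, Maurey's argument suffices, as in \cite{Ivanov}. The duals of the $\ell_{p}$ and Schatten $p$-norms have Rademacher type $s=\min\{2,p/(p-1)\}>1$, with a constant $C_{p}$ independent of the dimension \cite{LT,TJ}.

Let $\bm{u}_{i}$ be a norming functional of $\bm{z}_{i}$, chosen as a fixed function of $\bm{z}_{i}$. Put $\bm{g}=\E\bm{u}_{1}$ and $\bm{\delta}=(\bm{u}_{1}+\cdots+\bm{u}_{k})/k-\bm{g}$. Symmetrization gives
\begin{equation*}
\E_{i}\|\bm{\delta}\|_{\ast}\leq\eta=2C_{p}k^{1/s-1}+2/k,
\end{equation*}
where $\E_{i}$ is again the expectation given $\bm{z}_{i}$. We take $\bm{f}_{i}=\bm{u}_{i}-\bm{\delta}$ if $\|\bm{\delta}\|_{\ast}\leq\sqrt{\eta}$, and $\bm{f}_{i}=\bm{g}$ otherwise. The sum is $k\bm{g}$ in both cases, and the second case has conditional probability at most $\sqrt{\eta}$. Thus \eqref{C-dual} holds with $a=\sqrt{\eta}$ and $b=3\sqrt{\eta}$.

The remaining case $p=1$ is settled by Theorems~\ref{T-rect} and~\ref{T-trace}.

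\begin{corollary}
Fix $p\in[1,\infty]$, and consider either the $\ell_{p}$ norms or the Schatten $p$-norms in all dimensions. There are numbers $\gamma(k)\to0$ such that \eqref{I-main} holds with $\gamma=\gamma(k)$ for all instances of \eqref{P} if and only if $p<\infty$.
\end{corollary}

\subsection{Location with Absolute Norms}

A norm on $\mathbb{R}^{n}$ is absolute if it is nondecreasing in the absolute value of each coordinate. Below, products, powers and maxima of vectors are taken coordinatewise.

The constrained result does not survive a change of the rectilinear norm by a bounded factor. Index the coordinates by the numbers $j\leq m$ and by the sets $J\subset\{1,\ldots,m\}$ of size $k$, and define the absolute norm
\begin{equation*}
\|\bm{y}\|=\max\Bigl\{\|\bm{y}\|_{1}/2,\ \max_{j}\Bigl(|y_{j}|+\sum_{J\not\ni j}|y_{J}|\Bigr)\Bigr\}.
\end{equation*}
It lies between $\|\bm{y}\|_{1}/2$ and $\|\bm{y}\|_{1}$. Take $\bm{p}_{j}=\bm{e}_{j}$ and $S=\operatorname{conv}\{\bm{e}_{J}\}$. Then $\|\bm{e}_{j}-\bm{e}_{J}\|=1$ for $j\in J$, so $\theta_{k}\leq1$. Averaging over $j$ gives $\theta\geq2-k/m$.

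Without constraints, the situation is different. An absolute norm is $q$-concave with constant $C$, where $2\leq q<\infty$, if all finite sets of vectors satisfy
\begin{equation*}
\Bigl(\sum_{i}\|\bm{y}_{i}\|^{q}\Bigr)^{1/q}\leq C\Bigl\|\Bigl(\sum_{i}|\bm{y}_{i}|^{q}\Bigr)^{1/q}\Bigr\|.
\end{equation*}
For Banach lattices, having this property for some $q$ is equivalent to finite cotype. With $s=q/(q-1)$, the dual norm then satisfies
\begin{equation*}
\Bigl\|\Bigl(\sum_{i}|\bm{u}_{i}|^{s}\Bigr)^{1/s}\Bigr\|_{\ast}\leq C\Bigl(\sum_{i}\|\bm{u}_{i}\|_{\ast}^{s}\Bigr)^{1/s}
\end{equation*}
(see \cite[Sections 1.d and 1.f]{LT} for both facts). By homogeneity, sums can be replaced by expectations in both inequalities.

We translate the points so that $\bm{y}=\bm{0}$ minimizes $\E\|\bm{z}_{1}-\bm{y}\|$. The optimality condition provides functionals $\bm{u}_{i}$, given by a fixed function of $\bm{z}_{i}$, with $\|\bm{u}_{i}\|_{\ast}\leq1$, $\langle\bm{u}_{i},\bm{z}_{i}\rangle=\|\bm{z}_{i}\|$ and $\E\bm{u}_{i}=\bm{0}$. Let $\bar{\bm{u}}$ be their average, and put
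\begin{equation*}
\varepsilon=k^{-1/q^{2}},
\qquad
\bm{\sigma}=(\E|\bm{u}_{1}|^{s})^{1/s},
\qquad
\bm{\tau}=\varepsilon\bm{\sigma}+\max_{i}|\bm{u}_{i}|/k.
\end{equation*}
Then $\|\bm{\tau}\|_{\ast}\leq C(\varepsilon+k^{-1/q})\leq2C\varepsilon$. Let $\bm{\chi}$ be the indicator of the coordinates where $|\bar{\bm{u}}|\leq\bm{\tau}$. The functionals $\bm{f}_{i}=\bm{\chi}(\bm{u}_{i}-\bar{\bm{u}})$ sum to zero and have norm at most $1+2C\varepsilon$. They also satisfy
\begin{equation*}
\langle\bm{f}_{i},\bm{z}_{i}\rangle\geq(1-2C\varepsilon)\|\bm{z}_{i}\|-\|(\bm{1}-\bm{\chi})\bm{z}_{i}\|.
\end{equation*}

At a coordinate where $\bm{\chi}$ vanishes, we have $|\bar{\bm{u}}-\bm{u}_{i}/k|>\varepsilon\bm{\sigma}$, and this event is independent of $\bm{z}_{i}$. We use the von Bahr--Esseen inequality \cite{BE}, which states that $\E|\sum_{l}\xi_{l}|^{s}\leq2\sum_{l}\E|\xi_{l}|^{s}$ for independent centered variables and $1\leq s\leq2$. It bounds the probability of the event by $2k^{1-s}\varepsilon^{-s}=2\varepsilon^{q}$. By $q$-concavity, $\E_{i}\|(\bm{1}-\bm{\chi})\bm{z}_{i}\|\leq2C\varepsilon\|\bm{z}_{i}\|$.

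Thus \eqref{C-dual} holds with $a=2C\varepsilon$ and $b=4C\varepsilon$. Since the functionals sum to zero, the calculation before Lemma~\ref{L-dual} needs no assumption on $\E\bm{x}$. It gives \eqref{I-sampling} with $\gamma=6C\varepsilon$ and with the minimizer $\bm{y}$ in place of $\E\bm{x}$. For $\gamma<1$, this yields \eqref{I-lambda} with some $\bm{y}\in\mathbb{R}^{n}$ for every $\bm{\lambda}$. The minimax argument applies over $\mathbb{R}^{n}$, because the set of vectors $\bm{\lambda}$ is compact and the distances are coercive. We arrive at the last result.

\begin{theorem}
If an absolute norm is $q$-concave with constant $C$, then every instance of \eqref{P} with $S=\mathbb{R}^{n}$ satisfies \eqref{I-main} with $\gamma=6Ck^{-1/q^{2}}$.
\end{theorem}

\section{Conclusions}

We have examined the extent to which the two-point solutions of minimax location problems extend to higher dimensions and general constraints. For rectilinear and trace distances, $\Theta(\varepsilon^{-2})$ points are sufficient, and in the worst case necessary, to determine the optimum with relative error $\varepsilon$. This holds for all dimensions, weights and convex feasible sets. Chebyshev distance, which has exact two-point solutions under special constraints, admits no such bound once a general linear constraint is allowed.

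The constant is exact for rectilinear distance. For trace distance we have determined only the order, and have not tried to optimize the factor $170$. Questions for further research are whether the exact constant for trace distance equals $\gamma_{k}$, and which normed spaces have sampling bounds that tend to zero.

\end{document}
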